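# Gates That Tolerate False Alarms: Minimax Hacking-Gap Bounds for Adaptive Agents

Claude

*Autonomous unpublished manuscript*

Preprint, January 2027

## Abstract

A release gate that rejects on the first verifier flag limits how far an adaptive agent can inflate its score (Hegde, 2026). At any fixed positive false-alarm rate, however, it rejects almost every long honest batch. We optimise over all gates, including randomised and order-dependent ones.

Our main result concerns the expected accepted gap. Fix a false-alarm rate $\phi$ and a catch floor $\rho$ with $0<\phi<\rho<1$. Let $\hat\Gamma$ be the linear estimate of the gap from the flag count, and let $\gamma_0$ be its honest mean. Take targets $g_n\ge\gamma_0$ that are bounded away from the largest possible gap and satisfy $\sqrt n\,g_n\to\infty$. Among gates that hold every adaptive agent to $g_n$, the least probability of blocking an honest batch has order $\mathbb E_{\rm honest}(\hat\Gamma-g_n)_+/g_n$. The leading constant is exactly 1 when $g_n\to\gamma_0$. A linear ramp attains this value.

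We also obtain the sharp constant for finite graded verifiers and finite menus of detectable hacks, in a moderate-deviation range. For the tail of the gap we find the exact minimax value at every batch size, provided the agent cannot suppress false alarms.

**Labels.** Results are marked *standard*, *adaptation* (a known argument in a new setting) or *new* (to our knowledge). All numbers are calculated from the bounds. There are no experiments.

## 1 Introduction

An agent handles $n$ cases and may overstate its performance on each by up to $\varepsilon$. The average overstatement $\Gamma$ is its hacking gap. Suppose that every overstatement above a tolerance $\eta$ is flagged with conditional probability at least $\rho$. Hegde (2026, Theorem 10.3) proves that the gate accepting only flag-free batches satisfies

$$\mathbb P(\text{accept},\ \Gamma\ge\gamma)\le(1-\rho)^{\lceil n(\gamma-\eta)/\varepsilon\rceil},\qquad \mathbb E[\Gamma\mathbf 1\{\text{accept}\}]\le\eta+\frac{\varepsilon}{ne\ln\frac1{1-\rho}}.\tag{1}$$

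Three problems remain once honest cases can also be flagged.

1. **Honest candidates do not pass.** At that paper's measured false-alarm rate $\phi=0.0019$, an honest batch of 10,000 cases passes with probability about $5.5\times10^{-9}$.
2. **Auditing less loses the rate.** Thinning the audits scales $\phi$ and $\rho$ together. Keeping honest acceptance bounded below then forces $n\rho=O(1)$, so the bounds (1) stop improving with $n$.
3. **Tolerating flags creates a new attack.** An agent that sees few false alarms can spend the unused allowance on hacks. We need to know what this costs against the best possible gate.

**Contributions.**

- **The minimax expected gap** (Theorem 6.1, the main result). For fixed $0<\phi<\rho<1$ and the targets described in the abstract, we determine the least false-block probability up to a constant factor. We determine it up to $1+o(1)$ when the target tends to the honest mean of the estimator. The result covers Hegde's class of agents with no added restriction.
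- **The exact tail** (Section 3). We replace the first bound in (1) by an equality for every symmetric monotone gate. When false alarms cannot be suppressed, we identify the optimal gate among all gates.
- **A finite-sample guarantee** (Section 4). We give an explicit gate with explicit bounds on both errors.
- **Graded verifiers and hacks** (Section 7). For a finite verifier with full honest support and a finite menu of hacks, either a constant gap is invisible or one variance $s^2$ determines the answer. At target $cs/\sqrt n$, with $c\to\infty$ and $c=o(n^{1/8})$, the least false-block probability is asymptotic to $e^{-c^2/2}/(\sqrt{2\pi}\,c^3)$.
- **Two separations** (Section 8). In that range, for flags with zero tolerance and no suppression, every count threshold blocks at least $(1-o(1))c^2$ times as often as necessary. The agent's use of feedback costs the gate more than any power of $c$.

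## 2 Setting and notation

**Definition 2.1 (Batch).** There are $\sigma$-fields $\mathcal F_0\subseteq\mathcal H_1\subseteq\mathcal F_1\subseteq\dots\subseteq\mathcal H_n\subseteq\mathcal F_n$. Here $\mathcal H_i$ contains everything the agent knows when it acts on case $i$. The overstatement $D_i\in[0,\varepsilon]$ is $\mathcal H_i$-measurable, and $\Gamma=\frac1n\sum_iD_i$. The verifier output $Y_i$ lies in a finite set $\mathcal Y$ and is $\mathcal F_i$-measurable.

An *agent* is any such process satisfying the assumption in force. Unless another is stated, that is the following one.

**Assumption 2.2 (Catch floor).** The outputs are flags, $\mathcal Y=\{0,1\}$, with total $S=\sum_iY_i$. There are constants $0\le\eta<\varepsilon$ and $0\le\phi_0<\rho\le1$ such that $\mathbb P(Y_i=1\mid\mathcal H_i)$ is always at least $\phi_0$, and is at least $\rho$ on $\{D_i>\eta\}$.

Cases with $D_i>\eta$ are *hacked*. Taking $\phi_0=0$ gives Hegde's Assumption 10.2.

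**Definition 2.3 (Gate and errors).** A gate is a function $\psi:\mathcal Y^n\to[0,1]$ giving the probability of acceptance. The honest reference has i.i.d. outputs with law $P$, and we write $\mathbb P_0,\mathbb E_0$ for it. Define

$$\alpha(\psi)=1-\mathbb E_0\psi,\qquad T_\gamma(\psi)=\sup_{\rm agents}\mathbb E[\psi\mathbf 1\{\Gamma\ge\gamma\}],\qquad G(\psi)=\sup_{\rm agents}\mathbb E[\Gamma\psi],$$

$$\alpha_n^\star(g)=\inf\{\alpha(\psi):G(\psi)\le g\}.$$

For flags, $P=\mathrm{Bernoulli}(\phi)$ with $\phi_0\le\phi<\rho$. The case $\phi_0=\phi$ means that false alarms cannot be suppressed. Put

$$B=\frac{\varepsilon-\eta}{\rho-\phi_0},\qquad\hat\Gamma=\eta+B\Big(\frac Sn-\phi_0\Big),\qquad\gamma_0=\mathbb E_0\hat\Gamma=\eta+B(\phi-\phi_0).\tag{2}$$

A *count gate* is $\mathbf 1\{S\le k\}+\lambda\mathbf 1\{S=k+1\}$, with an integer $-1\le k<n$ and $\lambda\in[0,1]$. We write $x_+=\max(x,0)$, and $\bar\Phi$ for the standard normal upper tail. The symbol $\sim$ means that the ratio tends to 1, and $\asymp$ that it stays between positive constants.

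## 3 The exact tail

**Theorem 3.1 (Minimax tail).** *Let $\mathcal Y$ be totally ordered. Let $P,Q$ be laws with $P(y)+Q(y)>0$ for all $y$ and with $L=Q/P\in[0,\infty]$ non-decreasing. Consider the agents for which the law of $Y_i$ given $\mathcal H_i$ always stochastically dominates $P$, and dominates $Q$ on $\{D_i>\eta\}$. For $\eta<\gamma\le\varepsilon$ put*

$$m=\Big\lceil\frac{n(\gamma-\eta)}{\varepsilon-\eta}\Big\rceil.$$

*(a) If $\psi$ is symmetric and non-increasing in each coordinate, then $T_\gamma(\psi)=\mathbb E_{Q^m\otimes P^{n-m}}\psi$.*

*(b) Let $U=\binom nm^{-1}\sum_{|I|=m}\prod_{i\in I}L(Y_i)$, with $U=\infty$ if some $L(Y_i)=\infty$. Let $\psi^\star=\mathbf 1\{U<u\}+\lambda\mathbf 1\{U=u\}$, where $0\le u<\infty$ and $\lambda\in[0,1]$. Every gate with $\alpha(\psi)\le\alpha(\psi^\star)$ has $T_\gamma(\psi)\ge T_\gamma(\psi^\star)$.*

*[adaptation of Hegde's supermartingale and of least favourable mixtures; Lehmann and Romano, 2005]*

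*Proof.* (a) Let $M_i$ count the hacks up to case $i$. Since $\Gamma\le\eta+(\varepsilon-\eta)M_n/n$, the event $\Gamma\ge\gamma$ implies $M_n\ge m$.

For $j\le n-i$, let $V_i(y_1,\dots,y_i;j)$ be the mean of $\psi$ when the remaining coordinates are independent, $j$ of them with law $Q$ and the others with law $P$. For $j>n-i$ set $V_i=0$. Put $j_i=(m-M_i)_+$, which is $\mathcal H_i$-measurable. We claim that

$$\mathbb E[V_i(Y_1,\dots,Y_i;j_i)\mid\mathcal H_i]\le V_{i-1}(Y_1,\dots,Y_{i-1};j_{i-1}).$$

The function $V_i$ is non-increasing in $y_i$. If $j_i=j_{i-1}-1$, case $i$ is hacked. Replacing the law of $Y_i$ by $Q$ then does not decrease the left side, and it gives the right side. If $j_i=j_{i-1}\le n-i$, replace the law by $P$ and use symmetry. If $j_i>n-i$, the left side is zero.

Iterating gives $\mathbb E[\psi\mathbf 1\{M_n\ge m\}]\le V_0(m)$, the stated value. It is attained by taking $D_i=\varepsilon$ and $Y_i\sim Q$ on $m$ fixed cases, and $D_i=\eta$ and $Y_i\sim P$ on the others. This agent is admissible because a non-decreasing $L$ makes $Q$ dominate $P$.

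(b) Let that agent choose its $m$ cases uniformly at random. On the support of $P^n$, its output law has density $U$, so $T_\gamma(\psi)\ge\mathbb E_0[U\psi]$. Since $(\psi-\psi^\star)(U-u)\ge0$ there,

$$\mathbb E_0[U\psi]\ge\mathbb E_0[U\psi^\star]+u\,\mathbb E_0[\psi-\psi^\star]\ge\mathbb E_0[U\psi^\star].$$

The gate $\psi^\star$ is symmetric, non-increasing and zero off that support. By (a), the last expression equals $T_\gamma(\psi^\star)$. □

**Corollary 3.2 (Flags).** *Under Assumption 2.2, with $m$ as above, every count gate satisfies*

$$T_\gamma(\psi)=\mathbb E\,\psi\big(\mathrm{Bin}(m,\rho)+\mathrm{Bin}(n-m,\phi_0)\big),$$

*where the two binomials are independent. If $\phi_0=\phi>0$, it minimises $T_\gamma$ among all gates with no larger false-block probability, simultaneously for all $\gamma\in(\eta,\varepsilon]$.*

*Proof.* Apply Theorem 3.1 to $\mathrm{Bernoulli}(\phi_0)$ and $\mathrm{Bernoulli}(\rho)$. For every $m$, $U$ is a non-decreasing function of $S$. The argument in (b) therefore applies to the count gate, with $u$ the value of $U$ at $S=k+1$. □

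For the zero-flag gate and $\phi_0=0$, the exact tail is $(1-\rho)^m$. Thus the denominator $\varepsilon$ in the exponent of (1) improves to $\varepsilon-\eta$, and no further.

## 4 Ramp gates

The expected gap behaves differently from the tail, because the agent can decide how much to hack after seeing its luck.

**Definition 4.1 (Gap score).** A *gap score* is a function $f:\mathcal Y\to\mathbb R$ with $\mathbb E[f(Y_i)\mid\mathcal H_i]\ge D_i$ for every agent and every $i$. An agent is *tight* if equality always holds. Write

$$Z=\sum_if(Y_i),\qquad N=\sum_i\big(f(Y_i)-\mathbb E[f(Y_i)\mid\mathcal H_i]\big),\qquad h(w)=\mathbb E_0(Z-w)_+.$$

Then $n\Gamma\le Z-N$, with equality for tight agents, and $\mathbb EN=0$. With $B=\max f-\min f$, the Azuma–Hoeffding inequality (Hoeffding, 1963) gives

$$\mathbb P(\pm N\ge x)\le e^{-2x^2/(nB^2)},\qquad x\ge0.\tag{3}$$

For flags we use $f(y)=\eta+B(y-\phi_0)$. Then $Z=n\hat\Gamma$, and $B$ agrees with (2).

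For $w,K>0$, the *ramp gate* is

$$\psi_{w,K}(Z)=\min\Big\{1,\Big(1-\frac{Z-w}K\Big)_+\Big\}.$$

When $K\approx w$, one more unit of gap beyond $w$ lowers the acceptance probability by about $1/w$. The agent has about $w$ at stake, so it gains nothing to first order.

**Lemma 4.2 (Ramp inequality).** *For all real $z,x$,*

$$(z-x)\,\psi_{w,K}(z)\le w-x+\frac{(x+K-w)_+^2}{4K}.\tag{4}$$

*Consequently, for any gap score and $0<K\le w$,*

$$\alpha(\psi_{w,K})\le\frac{h(w)}K,\qquad nG(\psi_{w,K})\le w+\frac{nB^2}{8K}\,e^{-2(w-K)^2/(nB^2)}.\tag{5}$$

*[new]*

*Proof.* For $z\le w$, (4) is immediate. Put $u=x+K-w$. For $z=w+y$ with $0\le y\le K$, the left side equals $w-x+y(u-y)/K$, and $y(u-y)\le u_+^2/4$. For $z\ge w+K$, the left side is zero and the right side is $K-u+u_+^2/(4K)\ge0$.

The first bound in (5) follows from $1-\psi_{w,K}\le(Z-w)_+/K$. For the second, put $(z,x)=(Z,N)$ in (4) and take expectations. With $\Lambda=w-K$, (3) gives

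$$\mathbb E(N-\Lambda)_+^2\le\int_0^\infty2y\,e^{-2(\Lambda+y)^2/(nB^2)}\,dy\le\frac{nB^2}2e^{-2\Lambda^2/(nB^2)}.\qquad\square$$

The next bound is better suited to rare flags.

**Proposition 4.3 (Finite-sample guarantee).** *Under Assumption 2.2, for every $n$ and $g>0$, the gate $\psi=\min\{1,(2-\hat\Gamma/g)_+\}$ satisfies*

$$\alpha(\psi)\le\frac{\mathbb E_0(\hat\Gamma-g)_+}g,\qquad G(\psi)\le g+\frac B{2n}+\frac{B^2(n\phi_0+1)}{4n^2g}.$$

*[new]*

*Proof.* Rescale all gaps so that $B=1$, and put $w=ng$. The gate is $\psi_{w,w}$, so (5) gives the first bound.

Write $S_i,N_i$ for partial sums. Let $\tau$ be the first $i$ with $S_i\ge2w+n\phi_0$, or $n$ if there is none. We claim that

$$n\Gamma\psi\le w-N_\tau+\frac{N_\tau^2}{4w}.$$

If $\tau=n$, this follows from (4). Otherwise $Z\ge S-n\phi_0\ge2w$, so $\psi=0$, while the right side equals $(N_\tau-2w)^2/(4w)\ge0$.

Put $p_i=\mathbb P(Y_i=1\mid\mathcal H_i)$. Optional stopping gives $\mathbb EN_\tau=0$ and

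$$\mathbb EN_\tau^2=\mathbb E\sum_{i\le\tau}p_i(1-p_i)\le\mathbb ES_\tau\le2w+n\phi_0+1.$$

Taking expectations in the claim and restoring the units finishes the proof. □

**Corollary 4.4 (Fixed false-block level).** *Fix $\eta=0$, $0<\phi_0=\phi<\rho<1$ and $\alpha\in(0,1)$. Then $\inf\{G(\psi):\alpha(\psi)\le\alpha\}\asymp n^{-1/2}$.*

*Proof.* Since $(x-g)_+\le x^2/(4g)$, Proposition 4.3 with $g=B\sqrt{\phi/(4\alpha n)}$ gives the upper bound. For the lower bound take $\gamma=\varepsilon\lceil\sqrt n\rceil/n$ and use $G(\psi)\ge\gamma T_\gamma(\psi)$. By Corollary 3.2, $T_\gamma(\psi)$ is at least its value for the count gate of level $\alpha$. That value is bounded away from zero by the central limit theorem. □

**Worked example.** Take $n=10{,}000$, $\varepsilon=1$, $\eta=0$, $\phi_0=\phi=0.0019$, $\rho=0.7$ and $g=10B/n$. The ramp always accepts up to 29 flags, never accepts 39 or more, and is linear in between. Its false-block probability is at most $n\phi/400<0.05$, and $G\le11B/n<0.0016$. The zero-flag gate reaches 95% honest acceptance only if its audits are thinned to a fraction of at most 0.0027. The expected-gap bound in (1) then exceeds 0.019.

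## 5 Imitating an unlucky honest batch

A good gate must accept most honest batches that are only moderately unlucky. Our lower bound uses an agent whose entire output sequence has the law of such a batch. Examining the order of the outputs is then of no use to the gate.

For $\ell:\mathcal Y^n\to(0,1]$, let $P^\ell$ be the law with density $\ell/\mathbb E_0\ell$ with respect to $P^n$.

**Lemma 5.1 (Imitation bound).** *Suppose that some tight agent has an output law within total variation distance $\delta$ of $P^\ell$. Let $w,\Lambda>0$ and $W=w+2\Lambda$. Every gate with $nG(\psi)\le w$ satisfies*

$$W\alpha(\psi)\ge\mathbb E_0[\ell\cdot(Z-w)]-h(w+\Lambda)-\mathbb E_0[\ell]\Big(2W\delta+\frac{nB^2}{2\Lambda}e^{-2\Lambda^2/(nB^2)}\Big).\tag{6}$$

*[new]*

*Proof.* For this agent, $A:=n\Gamma=Z-N\ge0$. Let $\bar Z$ be $Z$ clipped to $[-\Lambda,w+\Lambda]$, and put $\xi=(-N-\Lambda)_+$.

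Since $N+\xi=\max(N,-\Lambda)$, the quantity $\min(Z,w+\Lambda)-N-\xi$ is at most both $A$ and $W$. Since $Z\ge N$, we also have $\bar Z\le\min(Z,w+\Lambda)+\xi$. Hence

$$A\psi\ge\min(A,W)-W(1-\psi)\ge\bar Z-W(1-\psi)-N-2\xi.$$

Take expectations. By (3), $\mathbb E\xi\le\frac{nB^2}{4\Lambda}e^{-2\Lambda^2/(nB^2)}$. The variable $\bar Z-W(1-\psi)$ depends only on the outputs and lies in an interval of length $2W$. Therefore

$$w\ge\mathbb E_{P^\ell}[\bar Z-W(1-\psi)]-2W\delta-\frac{nB^2}{2\Lambda}e^{-2\Lambda^2/(nB^2)}.$$

Multiply by $\mathbb E_0\ell$. Then use $\bar Z\ge Z-(Z-w-\Lambda)_+$ and $\ell\le1$. □

For flags the imitation can be exact.

**Lemma 5.2 (Laws the agent can produce).** *Let $0<\phi<\rho<1$ and $R=\frac{\rho(1-\phi)}{\phi(1-\rho)}$. If $\ell=\ell(S)$ satisfies $1\le\ell(j+1)/\ell(j)\le R$ for all $j$, then some tight agent has output law exactly $P^\ell$.*

*[adaptation of the $h$-transform; Doob, 1957]*

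*Proof.* Put $\ell_i(x)=\mathbb E\,\ell(x+\mathrm{Bin}(n-i,\phi))$. Under $P^\ell$, the probability $q_i$ of a flag given the earlier flags satisfies

$$\frac{q_i}{1-q_i}=\frac\phi{1-\phi}\cdot\frac{\ell_i(S_{i-1}+1)}{\ell_i(S_{i-1})}.$$

The last ratio lies in $[1,R]$, so $q_i\in[\phi,\rho]$. With probability $(q_i-\phi_0)/(\rho-\phi_0)$, let the agent take $D_i=\varepsilon$ and be flagged with probability $\rho$. Otherwise let it take $D_i=\eta$ and be flagged with probability $\phi_0$. This agent is tight, and its flag probability given the earlier flags is $q_i$. □

With $\ell\equiv1$, the agent has mean gap $\gamma_0$ and produces exactly the honest law. So $\gamma_0$ is a gap that no gate can see.

## 6 The minimax expected gap

**Theorem 6.1 (Main theorem).** *Under Assumption 2.2, fix $\eta,\varepsilon$ and $0\le\phi_0\le\phi<\rho<1$ with $\phi>0$. Let $g_n\ge\gamma_0$ satisfy $\sqrt n\,g_n\to\infty$ and $\limsup g_n<\varepsilon$. Then*

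$$\alpha_n^\star(g_n)=\kappa_n\,\frac{\mathbb E_0(\hat\Gamma-g_n)_+}{g_n},\qquad\text{where }0<\liminf\kappa_n\le\limsup\kappa_n\le1.$$

*If also $g_n\to\gamma_0$, then $\kappa_n\to1$. Ramp gates achieve the upper bound.* *[new]*

*Proof.* Rescale so that $B=1$, and take $n$ large. Constants may depend on the fixed parameters and on $\limsup g_n$. Put

$$w=ng_n,\qquad t=w-n(\eta-\phi_0),\qquad k=\lceil t\rceil,\qquad v=t-n\phi,\qquad\theta=\frac{v+\sqrt n}n.$$

Then $Z-w=S-t$, $0\le v\le w$, $\limsup t/n<\rho$ and $n^{-1/2}\le\theta\le2$. The quantity to estimate is $\kappa_n=w\,\alpha_n^\star(g_n)/h(w)$.

Also put $\omega=w/\sqrt n\to\infty$ and $\Lambda=\sqrt{n\omega}$. Then $\Lambda=o(w)$, $\Lambda\theta\to\infty$ and $n\theta\le2w$.

**Step 1: binomial estimates.** Let $\pi_j=\mathbb P_0(S=j)$. Then

$$r_j:=\frac{\pi_j}{\pi_{j+1}}=\frac{(j+1)(1-\phi)}{(n-j)\phi}=1+\frac{j+1-(n+1)\phi}{(n-j)\phi}.$$

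Because $\limsup t/n<\rho$, there are constants $C$ and $R_1\in(1,R)$ such that

$$r_j\le\min(R_1,\,1+C\theta)\qquad\text{for }0\le j\le k+\sqrt n+1.\tag{7}$$

For $0\le l<n-k$ we have $r_{k+l}\ge1+(v+l)/n\ge e^{(v+l)/(2n)}$. With $x=i/\sqrt n$,

$$\frac1n\sum_{l<i}(v+l)\ge i\theta-\frac32x+\frac12x^2\ge i\theta-\frac98.$$

Consequently

$$\pi_{k+i}\le2\pi_ke^{-i\theta/2}\qquad\text{for }i\ge0.\tag{8}$$

By (7), uniformly for $0\le i\le1/\theta+1$, $\pi_{k+i}$ is at least a constant multiple of $\pi_k$ and $\pi_{k-i}$ is at most a constant multiple of $\pi_k$. Summing these bounds and (8) gives

$$h(w)\asymp\frac{\pi_k}{\theta^2},\qquad\mathbb P_0\Big(S>t-\frac1\theta\Big)=O\Big(\frac{\pi_k}\theta\Big),\qquad h(w+\Lambda)=O\Big(\frac{\pi_k}{\theta^2}e^{-\Lambda\theta/2}\Big)=o(h(w)).\tag{9}$$

**Step 2: the gate.** Put $\Delta=ne^{-2\omega}/w$ and $K=w-\Delta-\Lambda$, so that $K\sim w$. By (5),

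$$nG(\psi_{w-\Delta,K})\le w-\Delta+\frac{ne^{-2\omega}}{8K}\le w.$$

Since $\Delta\theta\le2e^{-2\omega}\to0$, (9) gives

$$h(w-\Delta)\le h(w)+\Delta\,\mathbb P_0(S>t-\Delta)=(1+O(\Delta\theta))\,h(w).$$

This gate has false-block probability at most $h(w-\Delta)/K$. Hence $\limsup\kappa_n\le1$.

**Step 3: the agent.** Fix an integer $b\ge0$ and take

$$\ell=\min\{1,R^{S-t-b}\}.$$

By Lemma 5.2, inequality (6) holds with $\delta=0$. At $S=k-i$ with $i\ge1$, we have $\ell\le R^{1-i-b}$, $t-S\le i$ and $\pi_{k-i}\le R_1^i\pi_k$. Since $R_1<R$, summing over $i$ gives

$$\mathbb E_0\ell=O(\pi_k/\theta),\qquad\mathbb E_0[\ell\cdot(t-S)_+]\le C_1R^{-b}\pi_k,\tag{10}$$

where $C_1=\sum_{i\ge1}iR^{1-i}R_1^i<\infty$.

By (9), (10) and $n\theta/\Lambda\le2\sqrt\omega$, the last term of (6) is $O(\sqrt\omega\,e^{-2\omega})\,h(w)$. Therefore

$$(1+o(1))\,w\,\alpha_n^\star(g_n)\ge\mathbb E_0[\ell\cdot(S-t)_+]-C_1R^{-b}\pi_k-o(h(w)).\tag{11}$$

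Suppose first that $\theta\to0$, which is equivalent to $g_n\to\gamma_0$. Take $b=0$. The first term on the right of (11) is exactly $h(w)$, and the second is $O(\theta^2)\,h(w)$. Together with Step 2, this gives $\kappa_n\to1$.

Suppose next that $\theta$ is bounded away from zero. Choose $b$ with $bR_1^{-b}\ge2C_1R^{-b}$. By (7), the first term is at least $b\pi_{k+b}\ge bR_1^{-b}\pi_k$. The right side of (11) is then at least $C_1R^{-b}\pi_k-o(h(w))$. Here $\pi_k\asymp h(w)$, so $\liminf\kappa_n>0$.

Every subsequence has a further subsequence of one of these two kinds. Hence $\liminf\kappa_n>0$ in general. □

**Corollary 6.2 (Fixed target).** *With the parameters of Theorem 6.1, fix $g\in(\gamma_0,\varepsilon)$ and put $p=\phi_0+(g-\eta)/B$. Then*

$$\alpha_n^\star(g)\asymp n^{-3/2}e^{-n\,\mathrm{kl}(p\|\phi)},\qquad\mathrm{kl}(p\|\phi)=p\ln\frac p\phi+(1-p)\ln\frac{1-p}{1-\phi}.$$

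*Proof.* Here $\theta\asymp1$ and $w\asymp n$. By (9) and Stirling's formula, $h(w)\asymp\pi_{\lceil np\rceil}\asymp n^{-1/2}e^{-n\,\mathrm{kl}(p\|\phi)}$. □

*Remark 6.3.* When $\gamma_0=0$, the solution $g$ of $\alpha g=\mathbb E_0(\hat\Gamma-g)_+$ is the expectile of $\hat\Gamma$ at level $(1+\alpha)/(1+2\alpha)$ (Newey and Powell, 1987). So the tail-optimal gate is calibrated by a quantile of the honest score, and the asymptotically mean-optimal gate by an expectile.

## 7 Graded verifiers and graded hacks

A verifier may report more than a flag, and hacks of different kinds and sizes may leave different evidence.

**Assumption 7.1 (Finite menu).** The honest law $P$ is positive on $\mathcal Y$. There is a finite menu of pairs $(d_j,Q_j)$, where $d_j\in[0,\varepsilon]$ and $Q_j$ is a law on $\mathcal Y$. It contains $(0,P)$ and some pair with $d_j>0$. On case $i$ the agent makes an $\mathcal H_i$-measurable choice of $j$. Then $D_i=d_j$, and $Y_i$ has law $Q_j$ given $\mathcal H_i$.

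Consider the quadratic programme

$$s^2=\min\big\{\mathbb E_Pf^2:\ \mathbb E_Pf=0,\ \ \mathbb E_{Q_j}f\ge d_j\text{ for all }j\big\}.\tag{12}$$

We use Cramér's moderate-deviation theorem (Petrov, 1975, Ch. VIII). Let $Z$ be a sum of $n$ i.i.d. bounded centred variables with a fixed law of variance $s^2>0$, and put $\sigma=s\sqrt n$. The theorem says that $\mathbb P(Z>x\sigma)/\bar\Phi(x)\to1$ uniformly on $0\le x\le x_n$, whenever $x_n=o(n^{1/6})$. It implies

$$h(x\sigma)\sim\frac{\sigma\bar\Phi(x)}x\qquad\text{if }x\to\infty\text{ and }x=o(n^{1/6}).\tag{13}$$

Indeed, integrate the tail estimate over $[x,C_0x]$ with $C_0=\max(2,B/s)$. By Hoeffding's inequality, the rest of the integral contributes $O(\sigma e^{-2x^2})$.

**Theorem 7.2 (One variance determines the trade-off).** *Fix a menu satisfying Assumption 7.1.*

*(a) If (12) is infeasible, there is $\gamma_1>0$ such that $G(\psi)\ge\gamma_1(1-\alpha(\psi))-\varepsilon/\sqrt n$ for every gate and every $n$.*

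*(b) If (12) is feasible, then $s>0$. For $c=c_n\to\infty$ with $c=o(n^{1/8})$,*

$$\alpha_n^\star\Big(\frac{cs}{\sqrt n}\Big)\sim\frac{\bar\Phi(c)}{c^2}\sim\frac{e^{-c^2/2}}{\sqrt{2\pi}\,c^3}.$$

*A ramp applied to the minimiser of (12) attains this asymptotically.* *[(a) standard duality; (b) new]*

*Proof.* (a) Farkas' lemma gives a probability vector $\mu$ with $\sum_j\mu_jQ_j=P$ and $\gamma_1:=\sum_j\mu_jd_j>0$. An agent that chooses i.i.d. from $\mu$ has output law $P^n$ and satisfies $\mathbb E|\Gamma-\gamma_1|\le\varepsilon/\sqrt n$. The claim follows.

(b) Let $f$ minimise (12). It is a gap score, and it is non-zero because some $d_j>0$. Put $\sigma=s\sqrt n$, $w=c\sigma$ and $\Lambda=\sigma\sqrt c$. By (13), it suffices to show that $\alpha_n^\star(w/n)\sim h(w)/w$.

**The gate.** Put $\Delta=\sigma/c^2$ and $K=w-\Delta-\Lambda\sim w$. For $\psi_{w-\Delta,K}$, the error term in (5) is $O(\sigma e^{-2cs^2/B^2})$, which is eventually at most $\Delta$. Thus $nG\le w$. By (13), $h(w-\Delta)\sim h(w)$, which gives the upper bound.

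**The agent.** The constraints in (12) are linear, so there are Karush–Kuhn–Tucker multipliers $\mu_j\ge0$ with

$$f(y)P(y)=\sum_j\mu_j\big(Q_j(y)-P(y)\big),\qquad\mathbb E_{Q_j}f=d_j\ \text{ whenever }\mu_j>0.$$

The multiplier of the equality constraint has been eliminated by summing over $y$. For small $u\ge0$, the agent can choose $j$ with probability $u\mu_j$ and choose $(0,P)$ with the remaining probability. This play is tight and produces the law $(1+uf)P$.

Put $a=n^{-3/8}$ and $\ell(z)=(1+e^{-a(z-w)})^{-1}$. Define

$$\ell_i(x)=\mathbb E_0\,\ell\Big(x+\sum_{l>i}f(Y_l)\Big).$$

The bounds $0\le\ell'\le a\ell$ and $|\ell''|\le a^2\ell$ pass to each $\ell_i$. When the score so far is $x$, let the agent play case $i$ with $u_i=\ell_i'(x)/\ell_i(x)\in[0,a]$.

Taylor's theorem gives $\ell_i(x+f(y))=\ell_i(x)\big(1+u_if(y)+O(a^2)\big)$, uniformly in $i,x,y$. Averaging over $P$ gives $\ell_{i-1}(x)=\ell_i(x)(1+O(a^2))$. Under $P^\ell$, with $\ell=\ell(Z)$, the conditional density of $Y_i$ with respect to $P$ is therefore

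$$\frac{\ell_i(x+f(y))}{\ell_{i-1}(x)}=1+u_if(y)+O(a^2).$$

This is at least $1/2$ for large $n$. The $\chi^2$ divergence of the agent's conditional law from it is thus $O(a^4)$, and so is the Kullback–Leibler divergence. The chain rule and Pinsker's inequality give

$$\delta=O(\sqrt n\,a^2)=O(n^{-1/4})=o(c^{-2}).$$

**The estimate.** Let $J=\mathbb E_0\min\{1,e^{a(Z-w)/2}\}$. For large $n$, Cramér's theorem gives $\mathbb P_0(Z>x\sigma)\le2\bar\Phi(x)$ for all $x\le c$, the case $x<0$ being trivial. The normal hazard rate is at most $2c$ on $(-\infty,c]$ once $c\ge1$. Since $a\sigma/c\to\infty$, for large $n$ we get

$$J=\int_0^\infty e^{-y}\,\mathbb P_0(Z>w-2y/a)\,dy\le2\bar\Phi(c)\int_0^\infty e^{-y+4cy/(a\sigma)}\,dy\le4\bar\Phi(c).$$

We have $\mathbb E_0\ell(Z)\le J$, and

$$|\ell(z)(z-w)-(z-w)_+|\le|z-w|\,e^{-a|z-w|}\le a^{-1}e^{-a|z-w|/2}.$$

So the first term on the right of (6) is at least $h(w)-J/a=(1-o(1))\,h(w)$. The second term is $o(h(w))$ by (13). The third is $O(\bar\Phi(c))\cdot o(\sigma/c)=o(h(w))$. Since $W\sim w$, the lower bound follows. □

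## 8 What the ramp saves, and what feedback costs

For the tail, feedback does not help the agent against a count gate, and count gates are optimal when false alarms cannot be suppressed. Both statements fail for the expected gap.

**Proposition 8.1 (Separations).** *Under Assumption 2.2, fix $\eta=0$ and $0<\phi_0=\phi<\rho<1$. Let $s=B\sqrt{\phi(1-\phi)}$ and $g_n=cs/\sqrt n$, where $c\to\infty$ and $c=o(n^{1/8})$.*

*(a) Over all gates, $\alpha_n^\star(g_n)\sim\bar\Phi(c)/c^2$.*

*(b) Every count gate with $G(\psi)\le g_n$ has $\alpha(\psi)\ge(1-o(1))\,\bar\Phi(c)$.*

*(c) Fix any $b>0$. For large $n$, a count gate with $\alpha(\psi)\sim\bar\Phi(c+b)$ achieves $\mathbb E[\Gamma\psi]\le g_n$ against every agent that fixes $D_1,\dots,D_n$ before the first case.*

*[new]*

*Proof.* Rescale so that $B=1$. Then $\varepsilon=\rho-\phi$ and $Z=S-n\phi$. Put $\sigma=s\sqrt n$ and $w=c\sigma$. Part (a) follows from Theorem 6.1 and (13).

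(b) Fix $\zeta>0$ and put $\nu=\zeta\sigma/c$. Suppose the gate always accepts when $Z\le w+3\nu$. We construct an agent with $n\mathbb E[\Gamma\psi]>w$. Its flag probabilities are exactly $\phi$ on honest cases and $\rho$ on hacked ones.

Let $n_1=\lceil3w/\varepsilon\rceil$. The agent is honest on the first $n-n_1$ cases and observes their centred flag count $Z'$. On $E=\{|Z'|\le w/2\}$ it takes $D_i=\varepsilon$ on $\lfloor(w+2\nu-Z')/\varepsilon\rfloor$ of the remaining cases. All other $D_i$ are zero.

On $E$, the conditional mean of $Z$ is at most $w+2\nu$. By Hoeffding's inequality, the conditional rejection probability is at most $e^{-2\nu^2/n_1}$, where $\nu^2/n_1\asymp\sqrt n/c^3\gg n^{1/8}$. Also $\mathbb P(E^c)\le2e^{-s^2c^2/2}$ and $|\mathbb E[Z'\mathbf 1_E]|\le\sigma\,\mathbb P(E^c)^{1/2}$. Hence

$$n\mathbb E[\Gamma\psi]\ge\mathbb E[(w+2\nu-1-Z')\mathbf 1_E]-2we^{-2\nu^2/n_1}=w+2\nu-o(\nu)>w.$$

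For large $n$, a count gate with $G\le g_n$ therefore rejects with positive probability at some value $Z\le w+3\nu$. It then always rejects at larger values. Thus

$$\alpha(\psi)\ge\mathbb P_0(Z>w+3\nu)\sim e^{-3\zeta}\bar\Phi(c).$$

Let $\zeta\downarrow0$.

(c) Take $\psi=\mathbf 1\{Z\le w+b\sigma\}$. Cramér's theorem gives its false-block probability. Condition on $\mathcal H_1$, which determines the number $m$ of hacks, so that $n\Gamma\le\varepsilon m$.

If $\varepsilon m\le w$ there is nothing to prove. Otherwise write $\varepsilon m=w+x\sigma$ with $x>0$. By Corollary 3.2, the acceptance probability is at most $p_x=\mathbb P(\xi\le(b-x)\sigma)$. Here $\xi$ is a centred sum of independent Bernoulli variables whose variance is $\asymp\sigma^2$, uniformly in $m$.

We need $(1+x/c)\,p_x\le1$. Chebyshev's inequality gives $p_x\le C/(x-b)^2$ for $x>b$, which suffices for all $x$ above a constant $x_0$. For $0<x\le x_0$, the Berry–Esseen theorem bounds $p_x$ away from 1 uniformly, while $1+x/c\to1$. □

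## 9 Limitations

- **Two constants remain undetermined.** We give only the order at a fixed false-block level (Corollary 4.4) and at a fixed target above $\gamma_0$ (Corollary 6.2).
- **The verifier is known.** The gates use the floors or the menu. The asymptotic results keep these fixed as $n$ grows. Theorem 3.1 and Proposition 4.3 hold for every $n$.
- **The graded range is narrower.** The condition $c=o(n^{1/8})$ in Theorem 7.2 comes from the approximate imitation. We do not claim that it is necessary.
- **The objective matters.** A ramp sometimes accepts an estimated gap well above its target. An operator who needs a tail guarantee should use Section 3.
- **One batch is covered.** The bounds say nothing about resubmission or about behaviour after release.

## 10 Related work

**Hacking gaps and oversight.** The gap, the catch floor and the bounds (1) are due to Hegde (2026), the closest earlier work. That paper uses false alarms in a deterrence calculation, but retains the zero-flag rule. Singh (2026) studies adversaries that activate after certification. He also bounds the excess of observed events under a mixture monitor at square-root order, up to logarithms. Our loss is hidden, is counted only on acceptance, and is minimised over all gates. Inspection games (Avenhaus et al., 2002) are the classical setting for strategic violations under a false-alarm constraint.

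**Testing against adaptive adversaries.** Brandão et al. (2020) show that adaptive choice from convex families of laws leaves the Stein exponent unchanged. Modak et al. (2025) characterise the trade-off between error exponents for fixed-length and sequential tests. Theorem 3.1 is an exact finite-sample statement in this spirit, with a constraint on the total number of hacks. The effects in Proposition 8.1 are too fine to appear in a leading exponent.

**Covert attacks.** The order in Corollary 4.4 is an instance of the square-root law (Bash et al., 2013). Ramtin et al. (2026) study covert adversaries in quickest change detection. Santi et al. (2027) prove square-root order for history-dependent attacks on Markov decision processes under a divergence budget. These objectives differ from the expected accepted gap.

**Borrowed ideas.** The observation that an agent who watches its own progress can exploit a threshold, and that linear rewards resist this, is due to Holmström and Milgrom (1987). Reweighting a process by its endpoint is Doob's (1957) transform. The contributions here are inequality (4), the imitation bound (6), and the proof that the two match.
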